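# LOWER BOUNDS FOR PROPORTIONING BASED MINIMIZATION OF QUADRATIC FUNCTIONS WITH BOUNDED SPECTRUM SUBJECT TO SEPARABLE CONVEX INEQUALITY AND LINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian algorithm SMALSE-M, with the inner solver KPRGP or MPRGP, has been claimed to reach a relative precision $\varepsilon$ in a number of steps independent of the dimension and of the inequality constraints. We disprove both claims in exact arithmetic. For each integer $p\ge3$, we give a quadratic program in five unknowns, with linear constraints, on which the KPRGP variant needs $\Omega(\varepsilon^{-p})$ steps for a specified admissible choice of parameters and starting point. If one constraint is only continuously differentiable, then for any admissible parameters the convergence on a single problem in four unknowns can be arbitrarily slow. For $n$ lower bounds and a fixed small $\varepsilon$, the MPRGP variant can need $n$ steps. This order is sharp for steplengths not exceeding the reciprocal of the bound on the Hessian. A delayed estimate of the K-gradient shows that periodic gradient projection steps restore a uniform bound.

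**Key words.** quadratic function, separable convex constraints, proportioning, augmented Lagrangian, lower bound, counterexample

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

We study the number of iterations needed to solve

$$\text{minimize } q(x)=\tfrac12x^\top Ax-b^\top x\quad\text{subject to}\quad x\in\Omega=\{x\in\Omega_S:\ Cx=0\},\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite. The set $\Omega_S$ is given by inequalities $f_i(\boldsymbol x_i)\le0$ on disjoint segments $\boldsymbol x_i$ of $x$. Each $f_i$ is convex and continuously differentiable, with a nonzero gradient at its zeros. An unconstrained segment has $f_i=-1$. We assume $0\in\Omega$ and denote the solution by $\widehat x$.

Such problems arise when domain decomposition is applied to contact problems. There the spectrum $\sigma(A)$ stays in a fixed interval as the mesh is refined, but little is known about the constraints. An algorithm is therefore called *optimal* if bounds on $\sigma(A)$ and $\|C\|$ suffice to bound the number of steps needed to get

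$$\|g^K\|\le M_0\varepsilon\|b\|,\qquad\|Cx\|\le\varepsilon\|b\|.\tag{1.2}$$

Here the K-gradient $g^K$ is a residual of the Karush–Kuhn–Tucker (KKT) conditions, and $M_0$ is a parameter.

Dostál and Schöberl [7] proved that their algorithm MPRGP for bound constraints reduces the error in the cost function at a rate determined by the spectrum. Kučera [8] did the same for separable constraints and the algorithm KPRGP. The augmented Lagrangian method needs more, since it updates the multipliers only when the KKT residual is small. Uniform R-linear convergence of this residual was stated for MPRGP by Dostál [3, 4] and for KPRGP by Dostál and Kučera [6, Theorem 4.2]. From it, [6, Corollaries 9.3 and 9.4] derive the optimality of SMALSE-M with either inner solver. The count supplied by their argument is $O(\varepsilon^{-2}\log(1/\varepsilon))$.

The closest earlier work known to us is that of Bouchala et al. [1]. They noticed that the projected gradient is an unreliable measure of error for strongly curved constraints and proposed a more robust one. We are not aware of a counterexample to the statements above, and three of our four constructions use only linear constraints or unit circles. The lower bounds of Ouyang and Xu [10] are of another kind, as they concern general first order methods and let the dimension grow with the number of steps.

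Our aim is to find out what can be guaranteed for these algorithms. We prove the following.

* With KPRGP, no bound polynomial in $1/\varepsilon$ with a fixed exponent is valid, even for linear constraints and with a constant depending on the problem (Theorem 4.2).
* With KPRGP and the constraints admitted in (1.1), there is no rate of convergence at all, whatever the admissible parameters (Theorem 5.2).
* With MPRGP, lower bounds, and a fixed small $\varepsilon$, the worst case takes at least $n$ steps (Theorem 6.1). It takes $O(n)$ steps for the steplengths (2.6) (Corollary 7.3).

These lower bounds apply to $\|Cx\|$ and to $\|x-\widehat x\|$, so they do not depend on how the final KKT residual is measured. Theorem 4.2 and Corollaries 4.3, 9.3, and 9.4 of [6] are thus false as stated. The estimates of the cost function in [7, 8] and the inequalities for the outer loop in [6, sections 6 and 7] are not affected, and we use them.

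The paper is arranged as follows. Section 2 describes the algorithms. Section 3 shows the mechanism on a simple example and locates the gap in [6]. Sections 4–6 contain the lower bounds. In section 7 we prove a valid estimate of the K-gradient, which yields the matching upper bound and a repair.

## 2. Gradient splitting and the algorithms.

We first consider the minimization of $q$ on $\Omega_S$. Let $x^*$ be the minimizer, $g=Ax-b$, and $g^*=g(x^*)$. A segment is *active* if $f_i(\boldsymbol x_i)=0$ and *free* otherwise.

For a free segment we put $\boldsymbol g_i^K=\boldsymbol g_i$ and $N_i(\boldsymbol x_i)=\{0\}$. For an active segment with the outer unit normal $\boldsymbol n_i$, we put $\boldsymbol g_i^K=\boldsymbol g_i+\|\boldsymbol g_i\|\boldsymbol n_i$ and $N_i(\boldsymbol x_i)=\{t\boldsymbol n_i:t\ge0\}$. Since $\big|\|\boldsymbol g_i\|-t\big|\le\|\boldsymbol g_i+t\boldsymbol n_i\|$ for $t\ge0$,

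$$\operatorname{dist}(-\boldsymbol g_i,N_i(\boldsymbol x_i))\le\|\boldsymbol g_i^K\|\le2\operatorname{dist}(-\boldsymbol g_i,N_i(\boldsymbol x_i)).\tag{2.1}$$

The free part of $g$ is denoted by $\varphi$. For a steplength $\overline\alpha>0$, the free and active parts of $(x-P_{\Omega_S}(x-\overline\alpha g))/\overline\alpha$ are denoted by $\widetilde\varphi$ and $\widetilde\beta$, where $P_{\Omega_S}$ is the projection.

**ALGORITHM 2.1 (KPRGP).** *Given $\Gamma>0$, a step from $x\ne x^*$ depends on the test*

$$\widetilde\beta^\top g\le\Gamma\,\widetilde\varphi^\top g.\tag{2.2}$$

(i) *If (2.2) fails, make the* proportioning step *$x^+=x-\overline\alpha\widetilde\beta$.*

(ii) *If (2.2) holds, compute a* conjugate gradient step *in the free segments. Accept it if all of them remain free. Otherwise make the* expansion step *$x^+=x-\overline\alpha\widetilde\varphi$.*

The conjugate gradient recurrence starts along $-\varphi$. It is restarted after any other step or change of the active set.

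The algorithm MPRGP [7, 4] applies to lower bounds $x_i\ge\ell_i$, for which $\widetilde\beta_i=\min\{g_i,0\}$ at the active indices. It has $\Gamma^2$ in place of $\Gamma$ in (2.2) and accepts every feasible conjugate gradient step. Its proportioning step minimizes $q$ along $-\widetilde\beta$.

Write $E_k=q(x^k)-q(x^*)$ for the iterates $x^k$ of either algorithm. If $\overline\alpha\le\|A\|^{-1}$ and $0<a_{\min}\le\lambda_{\min}(A)$, then by [7, 8]

$$E_{k+1}\le\nu E_k,\qquad\nu=1-\frac{\overline\alpha a_{\min}}{2+2\widehat\Gamma}.\tag{2.3}$$

Here $\widehat\Gamma=\max\{\Gamma,\Gamma^{-1}\}$ for KPRGP, and $\widehat\Gamma$ is the square of this number for MPRGP. Moreover, an accepted conjugate gradient step decreases $q$ at least as much as exact minimization along $-\varphi$; see [6, (3.4)].

For (1.1), let $L(x,\lambda)=q(x)+\lambda^\top Cx+\frac\rho2\|Cx\|^2$. When equalities are present, all gradients refer to $L(\cdot,\lambda)$.

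**ALGORITHM 2.2 (SMALSE-M).** *Let $\rho,\eta,M_0>0$, $x^{(0)}\in\Omega_S$, and $\lambda^0=0$. In* loop *$k=0,1,\dots$, start the inner solver for $L(\cdot,\lambda^k)$ at the current point, and stop it at the first point with*

$$\|g^K\|\le\min\{M_k\|Cx\|,\eta\}.\tag{2.4}$$

*Then set $\lambda^{k+1}=\lambda^k+\rho Cx$. Put $M_{k+1}=M_k$, unless $k>0$ and the final value of $L$ exceeds that of the preceding loop by less than $\frac\rho2\|Cx\|^2$. In that case obtain $M_{k+1}$ by dividing $M_k$ by a fixed factor greater than one.*

Thus $M_k\le M_0$. By [6, Lemma 7.1(i)],

$$M_0^2\le\rho\lambda_{\min}(A)\quad\text{implies}\quad M_k=M_0\ \text{ for all }k.\tag{2.5}$$

We denote by $x^{(j)}$ the point reached after $j$ inner steps in total. The optimality statements of [6] concern classes of problems with

$$\sigma(A)\subseteq[a_{\min},a_{\max}],\qquad\|C\|\le c_{\max},\qquad\|x^{(0)}\|\le c_0\|b\|,$$

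where $0<a_{\min}<a_{\max}$ and $c_{\max}>0$. We call the parameters *admissible* if

$$0<\overline\alpha\le(a_{\max}+\rho c_{\max}^2)^{-1}.\tag{2.6}$$

In sections 3, 5, and 6, the numbers $a_{\min},a_{\max},c_{\max}$ and the admissible parameters are arbitrary. The points $x^{(j)}$ do not change if $q,\rho,M_0,\eta$, and $1/\overline\alpha$ are multiplied by the same positive number, so we assume there that $a_{\min}<1<a_{\max}$. We then fix $\gamma\in(0,1/3)$ and $c>0$ such that

$$[1-3\gamma,1+3\gamma]\subseteq[a_{\min},a_{\max}],\quad 2c\le\min\{1,c_{\max}\},\quad M_0c\le\frac\gamma8,\quad\rho c^2\le\frac\gamma8.\tag{2.7}$$

## 3. Failure of K-convergence for circular constraints.

A free segment close to its boundary can have a large gradient and yet contribute almost nothing to (2.2). Proportioning steps then leave it in place, while (2.4) waits for it to move.

**PROPOSITION 3.1.** *There is a problem with $A=I\in\mathbb R^{5\times5}$ and two unit circular constraints with the following property. For each $J$, there is a starting point with $\|x^{(0)}\|\le\|b\|$ from which SMALSE-M with KPRGP stays in its first loop for $J$ steps, and*

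$$\|g^K(x^{(j)})\|>1,\qquad\|Cx^{(j)}\|=c,\qquad0\le j\le J.$$

*Proof.* Let $x=(\boldsymbol x_1,\boldsymbol x_2,u)$, with $\|\boldsymbol x_i\|^2\le1$, $Cx=cu$, and $b=(2,0,2,0,1+\rho c^2)^\top$. For $0<\delta<1$, start from

$$\boldsymbol x_1=(1-\delta,0),\qquad\boldsymbol x_2=(3/5,4/5),\qquad u=1.$$

As long as only proportioning steps are made, we have $g_u=0$, $\widetilde\varphi^\top g\le2\delta/\overline\alpha$, and $\|g^K\|\ge1+\delta>M_0c$. Each such step projects the exterior point $(1-\overline\alpha)\boldsymbol x_2+\overline\alpha(2,0)$ onto the circle. Since $\overline\alpha<1$, the polar angle of $\boldsymbol x_2$ decreases but stays positive. The successive values of $\widetilde\beta^\top g\ge\|\widetilde\beta\|^2$ are therefore positive, and they do not depend on $\delta$. For small $\delta$, the test (2.2) fails $J$ times in a row. □

*Remark* 3.1. Theorem 4.2 of [6] asserts that $\|g^K(x^k)\|^2\le\bar\kappa\nu^kE_0$, with $\bar\kappa$ determined by the spectrum and the parameters. This contradicts Proposition 3.1, in which $E_0$ is bounded.

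The proof in [6] removes the constraints that are free at $x^k$ and applies (2.3), for the modified problem, to the step from $x^{k-1}$ to $x^k$. However, removing a constraint changes $\widetilde\varphi$ and can reverse the outcome of (2.2). In our example it raises $\widetilde\varphi^\top g$ from $O(\delta)$ to more than one.

## 4. Polynomial lower bounds for linear constraints.

In section 3 the small distance $\delta$ was part of the input. We now make the algorithm produce such a distance in every loop, each much smaller than the preceding one.

Let $p\ge3$ be an integer and $P=3^p$. The unknown $x=(u,y,z,w,v)$ has the segments $u$, $y$, and $(z,w,v)$, with $f_1=-1$, $f_2=-y$, and $f_3=v$. Let

$$A=\operatorname{diag}\Big(A_0,\frac1{16P},1\Big),\qquad A_0=\frac1{64}\begin{pmatrix}48&20&-8\\20&63&-4\\-8&-4&12\end{pmatrix},\tag{4.1}$$

$$C=\big(\tfrac12,\tfrac18,\tfrac14,0,0\big),\qquad b=\big(\tfrac12,\tfrac18,\tfrac14,1,1\big)^\top.\tag{4.2}$$

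The leading minors of $64A_0-I$ are $47$, $2514$, and $24214$, so $\lambda_{\min}(A)=1/(16P)$. Moreover, $\|A\|\le87/64$ and $\|C\|^2=21/64$. The following choice is therefore admissible:

$$\rho=\Gamma=1,\quad\overline\alpha=\tfrac12,\quad\eta>0,\quad0<M_0^2\le\frac1{16P},\quad x^{(0)}=\big(\tfrac12,0,2,0,0\big)^\top.\tag{4.3}$$

By (2.5), $M_k=M_0<1/20$. With $\theta=1-\lambda$, the gradient of $L$ has the entries

$$g_u=u+\tfrac38y-\tfrac12\theta,\qquad g_y=y+\tfrac38u-\tfrac1{32}z-\tfrac18\theta,\qquad g_z=\tfrac14(z-\theta)-\tfrac1{32}y,$$

together with $g_w=w/(16P)-1$ and $g_v=v-1$. The multiplier update reads $\theta_{k+1}=\theta_k-Cx$, with $\theta_0=1$.

The third segment is always active, with $v=0$. A proportioning step acts on $z$ and $w$ as a gradient step of length $1/2$. After $S$ proportioning steps in total, we thus have $g_w=-\omega^S$, where $\omega=1-1/(32P)$. By Bernoulli's inequality,

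$$7/8\le\omega^{4P}.\tag{4.4}$$

Let $S_k$ be the number of proportioning steps in loops $0,\dots,k$, and put $\epsilon_k=\omega^{PS_k}$.

**LEMMA 4.1.** *Each loop $k$ is finite, $S_k\ge P^{k+1}$, and $3^{-k}\le\theta_k\le1$. All points of loop $k$ satisfy $Cx\ge\theta_k/3$, and the last one has the form*

$$u=\tfrac12\theta_k-\tfrac3{16}\delta_k,\qquad y=0,\qquad z=\theta_k+\tfrac18\delta_k+e_k,\tag{4.5}$$

*where $0\le\delta_k\le10^{-3}\theta_k$ and $0<e_k\le2\epsilon_k^2\theta_k$.*

*Proof.* In loop $0$ we have $\varphi=0$, so only proportioning steps are made. After $S$ of them, $u=1/2$, $z=1+(7/8)^S$, $g_y=(2-z)/32\ge0$, and $y=0$. Hence $1/2\le Cx\le3/4$ and $g^K\to0$, so the loop ends. Its last point satisfies (4.5) with $\delta_0=0$ and $e_0=(7/8)^{S_0}\le\epsilon_0^2$.

Put $\chi=\min\{M_0,\eta\}<1/20$. By (2.4), $\omega^{S_0}\le\chi$. This gives $S_0\ge P$ and, for every completed loop $k$,

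$$\epsilon_k\le\chi^P\le10^{-3}\chi.\tag{4.6}$$

Assume the statement for loop $k$, and write $\theta=\theta_{k+1}$ and $\epsilon=\epsilon_k$. From (4.5),

$$\theta=\tfrac12\theta_k+\tfrac1{16}\delta_k-\tfrac14e_k\in[0.49\,\theta_k,\ 0.51\,\theta_k].$$

At the start of loop $k+1$ we therefore have $|u-\theta|=|e_k-\delta_k|/4\le10^{-3}\theta$ and

$$\xi:=z-2\theta=\tfrac32e_k\in(0,\ 7\epsilon^2\theta].\tag{4.7}$$

The data were chosen so that $\delta_k$ cancels in (4.7). The loop has three phases.

(i) *One conjugate gradient step.* At the start,

$$g_u\ge0.49\,\theta,\qquad0<g_z\le0.26\,\theta,\qquad g_y>0,\qquad0.99\,\theta\le Cx\le1.01\,\theta.$$

Also $|g_w|\le M_0Cx\le0.06\,\theta$, because this point ended loop $k$ and $g_w$ does not depend on $\lambda$. Thus (2.4) fails, while (2.2), which reads $g_z^2+g_w^2\le g_u^2$, holds. The only free unknown is $u$, and the conjugate gradient step sets $u=\theta/2$.

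Whenever $u=\theta/2$ and $y\ge0$, direct substitution gives

$$g_u=\tfrac38y,\qquad g_y=y+\tfrac1{32}(2\theta-z),\qquad Cx\le16g_y+3g_z.\tag{4.8}$$

If in addition $y>0$ or $g_y<0$, then $Cx\le17\|g^K\|$. The loop cannot end at such a point when $Cx>0$.

(ii) *A run of proportioning steps.* Now $\varphi=0$ and $g_y=-\xi/32<0$. The next step is a proportioning step, and it gives

$$y=\delta:=\xi/64\in(0,\epsilon^2\theta],\qquad z=\theta+\tfrac78(\theta+\xi).$$

Further proportioning steps leave $u$ and $y$ unchanged and multiply $e=z-\theta-\delta/8=4g_z$ by $7/8$. After $T\ge1$ steps of the run,

$$0<e\le2(7/8)^T\theta,\qquad\theta<z\le1.88\,\theta.$$

By (4.8), $2\delta<\theta/300\le g_y\le\delta+\theta/32$, and the loop does not end. The two sides of (2.2) are

$$\widetilde\beta^\top g=g_z^2+g_w^2,\qquad\widetilde\varphi^\top g=\tfrac9{64}\delta^2+2\delta g_y\in[\delta^2,\ \delta\theta].$$

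The first tends to zero with $T$, so the run is finite. At its end,

$$g_z^2+g_w^2\le\delta\theta\le\epsilon^2\theta^2.\tag{4.9}$$

With $S=S_k+T$, this implies $\omega^S\le\epsilon$, that is, $S\ge PS_k$. Hence $T\ge S/2$, and (4.4) gives $e\le2\omega^{2PS}\theta$.

(iii) *One expansion step.* The trial conjugate gradient step goes along $-\varphi$ with a steplength of at least $\|A+C^\top C\|^{-1}\ge1/2$. It is infeasible because $g_y>2\delta$. The expansion step sets $y=0$ and $u=\theta/2-3\delta/16$.

At the new point $g_y>0$, $g_u=-3\delta/16$, and $Cx\ge\theta/3$, while $g_z$ has changed by $\delta/32$. By (2.1), (4.9), and (4.6),

$$\|g^K\|\le2(\epsilon\theta+\delta)\le4\epsilon\theta\le\chi\theta/3\le\min\{M_0Cx,\eta\}.$$

The loop therefore ends here, with $S_{k+1}=S$, $\delta_{k+1}=\delta$, and $e_{k+1}=e$. Its earlier points have $u\ge\theta/2$ and $z\ge\theta$, so they also satisfy $Cx\ge\theta/3$. □

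**THEOREM 4.2.** *Let SMALSE-M with KPRGP be applied to problem (4.1), (4.2) with the choice (4.3). The condition number of $A$ is less than $22\cdot3^p$, and*

$$\|x^{(j)}-\widehat x\|\ge\|Cx^{(j)}\|\ge\tfrac13\,j^{-1/p}\qquad\text{for all }j\ge1.$$

*In particular, (1.2) requires $\Omega(\varepsilon^{-p})$ steps as $\varepsilon\to0$.*

*Proof.* Let step $j$ belong to loop $k$. Then $j\ge P^k$, since $j>S_{k-1}$ when $k\ge1$. Hence $3^k\le j^{1/p}$, and Lemma 4.1 gives $Cx^{(j)}\ge3^{-k-1}$. The first inequality follows from $\|C\|<1$. □

Already for $p=3$, this exceeds the count $O(\varepsilon^{-2}\log(1/\varepsilon))$ on one fixed problem whose data are fractions with denominators of at most $432$.

## 5. Arbitrarily slow convergence.

The next construction reverses the roles of the segments. An active segment is left in place during long runs of expansion steps.

Let $\psi$ be an even, convex, continuously differentiable function with $\psi(0)=0$ and $\psi'=1$ on $[1,\infty)$. Then $|\psi'|\le1$, and $t\psi'(t)-\psi(t)\le1-\psi(1)<1$ for $t\ge0$. For the segments $(t,s)$, $u$, and $y$, consider

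$$\begin{aligned}&\text{minimize}&&\tfrac12(t^2+s^2+u^2)-\gamma tu-s-u+(1+\gamma)\big(\tfrac12y^2-y\big)\\&\text{subject to}&&s+\psi(t)\le0,\qquad y\le1,\qquad cu=0.\end{aligned}\tag{5.1}$$

The spectrum lies in $[1-\gamma,1+\gamma]$. We parametrize the boundary points $(t,-\psi(t))$, $t\ge0$, by

$$r=r(t)=\gamma^{-1}\big(t+\psi'(t)(1+\psi(t))\big).$$

This is an increasing bijection of $[0,\infty)$ with

$$|t-t'|\le\gamma|r(t)-r(t')|,\qquad r(t)\ge\psi'(t).\tag{5.2}$$

**LEMMA 5.1.** *Let $s=-\psi(t)$ and $t,u\ge0$. Then $\|g^K\|\ge\gamma|r-u|/2$. A proportioning step takes $(t,s)$ to a boundary point whose parameter $r^+$ lies between $r$ and $u$.*

*Proof.* The first segment of the gradient is $\boldsymbol g_1=(t-\gamma u,-\psi(t)-1)$. Its product with the tangent vector $(1,-\psi'(t))$ is $\gamma(r-u)$, which proves the first statement.

The step projects the point $\boldsymbol z=(t,s)-\overline\alpha\boldsymbol g_1$. This point is infeasible, since by convexity

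$$z_2+\psi(z_1)\ge\overline\alpha\big(\gamma u\psi'(t)+1+\psi(t)-t\psi'(t)\big)>0.$$

The continuous function

$$\begin{aligned}D(\tau)&=\tau-z_1+\psi'(\tau)(z_2+\psi(\tau))\\&=(1-\overline\alpha)\big[\tau-t+\psi'(\tau)(\psi(\tau)-\psi(t))\big]+\overline\alpha\gamma(r(\tau)-u)\end{aligned}$$

satisfies $D(t)D(r^{-1}(u))\le0$. It thus has a zero $\tau$ between $t$ and $r^{-1}(u)$, and then $\boldsymbol z=(\tau,-\psi(\tau))+\zeta(\psi'(\tau),1)$ with $\zeta=z_2+\psi(\tau)$. If $\zeta\le0$, then $|\psi'|\le1$ would give $z_2+\psi(z_1)\le\zeta+|\zeta|=0$. Hence $\zeta>0$, and $(\tau,-\psi(\tau))$ is the projection. □

**THEOREM 5.2.** *Let the parameters be admissible, and let $\{\varepsilon_j\}$ be any positive sequence tending to zero. There is a function $\psi$ for which SMALSE-M with KPRGP, applied to (5.1) from $x^{(0)}=0$, satisfies*

$$\|x^{(j)}-\widehat x\|\ge\|Cx^{(j)}\|\ge\varepsilon_j\qquad\text{for all sufficiently large }j.$$

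*Proof.* Put $h=1+\rho c^2\le1+\gamma$ and $\theta=1-c\lambda$, so that $g_u=hu-\gamma t-\theta$.

Suppose that $(t,s)$ is active, $y<1$, and no conjugate gradient step has been accepted so far. A trial step then goes along $-\varphi$ with a steplength of at least $1/(1+\gamma)$. It leads to $y\ge1$ and is rejected. The expansion step moves $u$ to a point between $u$ and $(\theta+\gamma t)/h$, and it multiplies $1-y$ by $\omega=1-\overline\alpha(1+\gamma)\in(0,1)$. By Lemma 5.1, this situation persists while $t,u\ge0$, and then

$$\widetilde\varphi^\top g\ge(1-y)^2\ge\omega^{2j}\qquad\text{at }x^{(j)}.\tag{5.3}$$

In loop $0$ we have $\theta=1$, so $t$ and $u$ stay nonnegative. If this loop were infinite, its iterates would converge by (2.3) to the minimizer of $L(\cdot,0)$, where $u>0$ and $g_u=g_y=0$. As $(t,s)$ stays active, $g^K$ would tend to zero, and (2.4) would eventually hold. The loop is therefore finite. It ends with $u>0$, because $u=0$ implies $g_u\ne0$.

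Suppose that a loop ends with $u=U>0$ and $t\ge0$. By (2.4), (2.7), and Lemma 5.1, $|r-U|\le U/4$. After the multiplier update,

$$|g_u|\le(M_0c+\rho c^2)U\le U/8.$$

We claim that throughout the next loop

$$u,\ r\in[3U/4,\ 5U/4].\tag{5.4}$$

Proportioning steps preserve (5.4) by Lemma 5.1. So do expansion steps, since (5.2) gives

$$\big|(\theta+\gamma t)/h-U\big|\le U/8+\gamma^2U/2\le U/4.$$

By induction, (5.3) holds for all $j$, and (5.4) holds in every loop after the first. There are infinitely many steps, because multiplier updates at a fixed point with $u>0$ would make $g_u$ unbounded.

Consider a step from $x^{(j)}$, after loop $0$, that decreases $r$. It is a proportioning step, and $r^+\ge r/2$ by (5.4). If $r<1$, then $t<1$ and $\gamma u<1$, so $\|\boldsymbol g_1\|\le3$. The segment moves by at most $2t$, and the failure of (2.2) gives

$$\Gamma\omega^{2j}<\widetilde\beta^\top g\le6t/\overline\alpha.$$

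With $c_1=\Gamma\overline\alpha/6$, we get $r\ge\psi'(t)\ge\psi'(c_1\omega^{2j})$. This bound is trivial if $r\ge1$.

Let $r_0>0$ be the value of $r$ at the end of loop $0$. We have shown that every later point $x^{(j)}$ satisfies $r\ge\min\{r_0,\frac12\psi'(c_1\omega^{2j})\}$. Since $u\ge r/2$,

$$\|Cx^{(j)}\|=cu\ge\tfrac c4\,\psi'(c_1\omega^{2j})\qquad\text{for all large }j.$$

The numbers $c$, $c_1$, and $\omega$ do not depend on $\psi$. We may assume that $\{\varepsilon_j\}$ decreases. It remains to prescribe $\psi'(0)=0$, $\psi'(1)=1$, and $\psi'(c_1\omega^{2j})=4\varepsilon_j/c$ for large $j$, and to interpolate linearly. □

## 6. A lower bound for bound constraints.

With lower bounds, every proportioning step releases an index, so a long run of such steps needs many unknowns. We construct a run that releases them one at a time.

**THEOREM 6.1.** *For any parameters, with any $\overline\alpha>0$, and for each $n\ge3$, there is a problem with $n$ lower bounds, one equality, a tridiagonal $A$, $\sigma(A)\subseteq[a_{\min},a_{\max}]$, $\|C\|\le c_{\max}$, and $\|b\|=1$ with the following property. SMALSE-M with MPRGP, started from zero, makes at least $n$ steps in its first loop, and*

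$$\|g^K(x^{(j)})\|\ge\gamma,\qquad\|Cx^{(j)}\|=c,\qquad\|x^{(j)}-\widehat x\|\ge1/\sqrt2,\qquad1\le j\le n-1.$$

*For $\varepsilon<c$, it thus needs at least $n$ steps to satisfy (1.2).*

*Proof.* Put $m=n-1$, and number the unknowns $x_0,\dots,x_m$. Choose $\tau>0$ with $2\tau^2\le\gamma$ and $m\Gamma^2\tau^4<1$, and let

$$h_i=\tau^{2^{m-i}},\qquad s_1=1,\qquad s_{i+1}=h_is_i,\qquad1\le i<m.$$

The sequence $s_i$ decreases. Since $h_{i+1}\cdots h_{m-1}=h_i/\tau^2$,

$$h_is_{i+1}=\tau^2s_m.\tag{6.1}$$

Let $H$ be symmetric and tridiagonal, with unit diagonal, $H_{01}=\gamma$, and $H_{i,i+1}=-h_i$ for $i\ge1$. Define

$$Cx=c(x_1-x_0),\qquad A=H-\rho C^\top C,\qquad b^\top x=x_1.$$

The bounds are $x_0\ge-\overline\alpha\tau^4s_m^2$ and $x_i\ge0$ for $i\ge1$. We have $\|H-I\|\le2\gamma$ and $\|A-I\|\le3\gamma$. In loop $0$, the gradient is $g=Hx-b$.

We show that $x^{(j)}=(0,s_1,\dots,s_j,0,\dots,0)^\top$ for $0\le j\le m$. At zero, $\varphi=0$ and $\widetilde\beta=-b$, so a proportioning step gives $x^{(1)}$. At $x^{(j)}$, $1\le j<m$, the only nonzero entries of the gradient are, by (6.1),

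$$g_0=\gamma,\qquad g_i=-\tau^2s_m\quad(1\le i<j),\qquad g_{j+1}=-s_{j+1}.$$

The index $0$ is free and $\gamma>M_0c$, so (2.4) fails. Since $\widetilde\varphi_0\le\tau^4s_m^2$,

$$\Gamma^2\widetilde\varphi^\top g\le m\Gamma^2\tau^4s_m^2<s_{j+1}^2=\widetilde\beta^\top g.$$

The next step is therefore a proportioning step, and it sets $x_{j+1}=s_{j+1}$. At $x^{(m)}$ we still have $g_0=\gamma$, so (2.4) fails once more. The bound on the error follows from $\widehat x_0=\widehat x_1$. □

The free gradient alone has norm at least $\gamma$ in this example. Hence the projected gradient of MPRGP does not converge R-linearly with constants determined by the spectrum and the parameters, which is the property invoked in the proof of [6, Corollary 9.4].

## 7. Delayed rate of convergence of the K-gradient.

In each of the examples, some segment waits for a long time. We now show that this is the only obstacle.

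We say that a proportioning step *processes* the active segments, while expansion and conjugate gradient steps process the free ones. We also admit the *gradient projection step* $x^+=P_{\Omega_S}(x-\overline\alpha g)$, which processes all segments.

For $\overline\alpha\le\|A\|^{-1}$, this step satisfies (2.3) as well. Indeed, $q(x^+)\le q(y)+\frac12(\overline\alpha^{-1}-a_{\min})\|y-x\|^2$ for all $y\in\Omega_S$. Strong convexity and the choice $y=x+\overline\alpha a_{\min}(x^*-x)$ give the factor $1-\overline\alpha a_{\min}\le\nu$.

It is well known that a gradient projection step controls the KKT residual at the new point [2, 9]. The next lemma applies this idea segment by segment.

**LEMMA 7.1.** *Let $\{x^k\}$ be generated by KPRGP or MPRGP with $\overline\alpha\le\|A\|^{-1}$, possibly with inserted gradient projection steps. Let $j<k$, and suppose that each segment is either processed between $x^j$ and $x^k$ or is a scalar at its lower bound at $x^j$. Then*

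$$\|g^K(x^k)\|^2\le\frac{72}{\overline\alpha(1-\nu)}\,\nu^jE_0.$$

*Proof.* The number $r_i(x)=\operatorname{dist}(-\boldsymbol g_i^*,N_i(\boldsymbol x_i))$ depends only on $\boldsymbol x_i$. By (2.1),

$$\|g^K(x)\|\le2\big(\|r(x)\|+\|g(x)-g^*\|\big).\tag{7.1}$$

The optimality of $x^*$ gives $(x^l-x^*)^\top A(x^l-x^*)\le2E_l$, so

$$\|g(x^l)-g^*\|^2\le2E_l/\overline\alpha.\tag{7.2}$$

For the step from $x^l$ there is a vector $d$ such that $\|d\|^2\le2E_l/\overline\alpha$ and $\boldsymbol d_i-\boldsymbol g_i(x^l)\in N_i(\boldsymbol x_i^{l+1})$ for every processed $i$. For a step defined by projection, take $d=(x^l-x^{l+1})/\overline\alpha$. For a conjugate gradient step, take $d=\varphi$, and for a proportioning step of MPRGP, take $d=\widetilde\beta$. In each case $q$ decreases by at least $\overline\alpha\|d\|^2/2$, which gives the bound on $d$.

Together with (7.2), this shows that the sum of $r_i(x^{l+1})^2$ over the processed segments is at most $8E_l/\overline\alpha$. An unprocessed scalar at its lower bound has $r_i=0$, because $g_i^*\ge0$. Assigning every other segment to the last step that processed it, we get

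$$\|r(x^k)\|^2\le\frac8{\overline\alpha}\sum_{l=j}^{k-1}E_l\le\frac{8E_j}{\overline\alpha(1-\nu)}.$$

The statement follows from (7.1), (7.2), and (2.3). □

For $N\ge1$, let KPRGP($N$) denote KPRGP in which steps $1,N+1,2N+1,\dots$ are replaced by gradient projection steps. Full gradient projections also appear in later variants of the method; see [5, 1].

**THEOREM 7.2.** *Let $\overline\alpha\le\|A\|^{-1}$. The estimate*

$$\|g^K(x^k)\|^2\le\frac{72}{\overline\alpha(1-\nu)}\,\nu^{k-N}E_0\tag{7.3}$$

*holds*

(i) *for KPRGP($N$) with arbitrary separable constraints and all $k\ge1$;*

(ii) *for MPRGP and KPRGP with scalar lower bounds, $N=n$, and all $k\ge n$.*

*Proof.* For (i), apply Lemma 7.1 from the start of the last gradient projection step. For (ii), put $j=k-n$, and suppose that an index free at $x^j$ is not processed. Then all $n$ steps are proportioning steps. Each releases an active index and adds none, although at most $n-1$ indices are active at $x^j$. This is impossible, so Lemma 7.1 applies. □

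The first loop in Theorem 6.1 shows that the delay $n$ in (ii) is sharp up to an additive constant.

**COROLLARY 7.3.** *Consider a class of problems as in section 2, with $0\in\Omega$, admissible parameters, $0<\varepsilon\le1/2$, and $\varepsilon\|b\|\le\eta\le\|b\|$. In either case of Theorem 7.2, SMALSE-M reaches a point satisfying (1.2) in*

$$O\big(\varepsilon^{-2}(N+\log(1/\varepsilon))\big)$$

*steps, uniformly over the class. Thus it is optimal with KPRGP($N$) for fixed $N$. With MPRGP, lower bounds, and a fixed sufficiently small $\varepsilon$, its worst-case number of steps is $\Theta(n)$.*

*Proof.* Let $\bar x^k$ be the last point of loop $k$. The inner solver decreases $L$, and $q\ge-\|b\|^2/(2a_{\min})$. Hence both the initial error of loop $0$ and $\|C\bar x^0\|^2$ are $O(\|b\|^2)$.

By [6, Theorem 7.2] with $z_0=0$, the numbers $M_k$ have a uniform lower bound $M_*>0$, and $\sum_k\|C\bar x^k\|^2=O(\|b\|^2)$ over the completed loops. Thus at most $O(\varepsilon^{-2})$ loops end at a point violating (1.2). By [6, Lemma 6.2(ii)], the initial error of loop $k+1$ is at most

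$$\frac\rho2\|C\bar x^k\|^2+\frac{\eta^2}{2a_{\min}}=O(\|b\|^2).$$

After $N+O(\log(1/\varepsilon))$ steps of a loop, (7.3) therefore gives $\|g^K\|\le\min\{1,M_*\}\varepsilon\|b\|$. Then either (2.4) holds and the loop ends, or $M_*\|Cx\|<\|g^K\|$ and (1.2) holds. The lower bound is Theorem 6.1. □

The example of section 6 contains doubly exponentially small numbers. Our last result shows that every long run of proportioning steps of MPRGP involves such scales.

**PROPOSITION 7.4.** *Let $\sigma(A)\subseteq[a_{\min},a_{\max}]$ and $\overline\alpha\le a_{\max}^{-1}$. If MPRGP makes a proportioning step at each of $x^0,\dots,x^m$, then*

$$E_m\le c_2\,2^{-c_32^m}E_0,$$

*where $c_2,c_3>0$ depend only on $a_{\min}$, $a_{\max}$, $\Gamma$, and $\overline\alpha$.*

*Proof.* The vectors $d_i=x^{i+1}-x^i$ are nonnegative and have disjoint supports. Put $D_i=x^m-x^i$, and let $\Pi^2$ be the value of $\widetilde\varphi^\top g$ at $x^m$. We have

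$$(1-\nu)E_i\le E_i-E_{i+1}=\tfrac12d_i^\top Ad_i\le E_i.$$

Hence $\|d_i\|^2$ and, for $i<m$, $\|D_i\|^2$ lie between constant multiples of $E_i$. The failure of the test at $x^m$ gives $\Pi^2=O(E_m)$.

Let $i\le m-2$. The indices in the support of $D_{i+1}$ were not released at $x^i$, so $D_{i+1}^\top g(x^i)\ge0$. Also $d_i^\top g(x^{i+1})=0$. It follows that

$$D_{i+1}^\top AD_{i+1}\le(D_{i+1}-d_i)^\top g(x^m)\le\big(\|D_{i+1}\|+\|d_i\|\big)\Pi+\overline\alpha\Pi^2.$$

For the second inequality, note that $\widetilde\varphi_l=g_l$ at a free index with $g_l\le0$. On the support of $D_{i+1}$, the entry $\widetilde\varphi_l$ equals $g_l$ or $(D_{i+1})_l/\overline\alpha$.

Thus $E_{i+1}^2\le c_4E_iE_m$ for a constant $c_4$, and $Y_i=E_i/(c_4E_m)$ satisfies $Y_i\ge Y_{i+1}^2$. By (2.3), there is a constant $i_0\ge1$ such that $Y_{m-i_0}\ge2$ whenever $m\ge i_0$. Then $Y_0\ge2^{2^{m-i_0}}$. The remaining values of $m$ are covered by increasing $c_2$. □

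## 8. Comments and conclusions.

We have shown that a uniform linear decrease of the cost function in the inner loop does not make SMALSE-M optimal. The test (2.2) selects segments by the decrease they can produce, whereas the multiplier update waits for a small residual in all of them. With KPRGP, this mismatch rules out a polynomial bound of fixed degree for linear constraints, and any rate for general differentiable ones. With MPRGP and admissible parameters, it makes the worst-case number of steps for a fixed small tolerance proportional to the dimension.

The results concern exact arithmetic. The example of section 4 relies on an exact cancellation, and those of sections 4 and 5 have an active constraint with a zero multiplier. Proposition 7.4 suggests why long delays are unlikely to be seen with bound constraints in floating point computations. By Corollary 7.3, one gradient projection in every $N$ steps, for any fixed $N$, is enough to recover the optimality needed in the theory of scalable contact solvers.

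We do not know whether the lower bound of Theorem 4.2 can be attained on a fixed problem with circular constraints only.
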